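# Information Loss in Decimation Systems by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger and Kubin showed that $M$-fold decimation of a stationary Gaussian process with finite differential entropy rate destroys at least a fraction $(M-1)/M$ of its information, for every anti-aliasing filter with finitely many pass-bands. We prove this by counting the dimensions of two vector spaces. The argument needs no filter bank and covers every filter whose output exists in mean square. A finite-resolution version of the bound is then proved for stationary inputs with finite variance and finite differential entropy rate, Gaussian or not. Finally, for a jointly Gaussian signal and input satisfying Geiger and Kubin's regularity condition, we derive the optimality of the energy compaction filter from scalar spectra alone.

## I. Introduction

A decimation system lowers the sampling rate of a signal by filtering it and keeping one sample out of $M$ (Fig. 1). Which filter is best depends on what is to be preserved. For the mean-squared error, Unser [2] and Tsatsanis and Giannakis [3] found that one should pass the strongest of the frequency components that alias onto each other. Chen et al. [4] obtained a similar rule for the capacity of sampled Gaussian channels, as did Kipnis et al. [5] for the compression of sampled Gaussian sources.

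$$\mathbf X\longrightarrow\boxed{\,H\,}\xrightarrow{\ \tilde{\mathbf X}\ }\boxed{\downarrow M}\longrightarrow\mathbf Y$$

*Fig. 1. The system under study, with $Y_n=\tilde X_{nM}$.*

Geiger and Kubin asked what happens if all information in the input is equally valuable. A plain downsampler then loses a fraction $(M-1)/M$ [7]. Their main result [1, Thm. 1] is that, for a stationary Gaussian input with finite differential entropy rate, no filter with finitely many pass-bands does better.

Their proof, the only one known to us, factors the filter, builds a filter bank aligned with its band edges, and rearranges this bank by polyphase identities. It ends by counting scalar components, and treats irrational band edges by approximation. Geiger and Koch [8] later expressed the information dimension of Gaussian vectors as a rank, and a dimension rate of Gaussian processes as an average spectral rank. We need only the first of these facts, which is elementary and is reproved here.

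This paper makes three contributions. First, we show that the count which ends the proof in [1] can be made at the outset, in the time domain, without inspecting the filter (Section III). Second, we prove a finite-resolution form of the bound without Gaussianity, an extension left to future work in [1] (Section IV). Third, we prove the filter design theorem [1, Thm. 2], under its original hypotheses, without spectral matrices (Section V). Section VI gives examples, and Section VII lists what remains open.

## II. Preliminaries and Notation

Processes are real, indexed by $\mathbb Z$, and printed in boldface. We write $Z_i^j=(Z_i,\dots,Z_j)$, and $\mathbf Z^{(K)}$ is the blocked process with samples $Z_{(n-1)K+1}^{nK}$. Entropy, differential entropy, and mutual information are $\mathbb H$, $h$, and $I$, in nats. The decimation factor is $M\ge2$.

With the coordinate-wise quantizer $[z]_m=\lfloor mz\rfloor/m$, the conditional information dimension is

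$$d(Z|W)=\lim_{m\to\infty}\frac{\mathbb H([Z]_m|W)}{\ln m}.$$

Constant $W$ gives $d(Z)$. A scalar $Z$ of finite variance satisfies

$$\mathbb H([Z]_m)\le \ln m+\mathbb H(\lfloor Z\rfloor)<\infty. \tag{1}$$

As in [1], the input is subject to

**Assumption 1.** The process $\mathbf X$ is stationary with finite variance, and $\bar h(\mathbf X)=\lim_n h(X_1^n)/n$ is finite.

By subadditivity, $h(X_1^n)\ge n\bar h(\mathbf X)$ for every $n$.

A *filter* is any linear time-invariant system whose output exists in mean square. That is, $\tilde X_0$ is an $L^2$ limit of finite linear combinations of input samples, and $\tilde X_n$ is the limit of the shifted combinations. This includes stable filters, ideal filters with measurable pass-bands, and their cascades.

Gaussian variables are taken to have zero mean, which affects neither dimensions nor mutual informations. We write $\operatorname{sp}(\cdot)$ for the closed linear span in $L^2$ of the scalar components of the argument. Two Gaussian processes are *equivalent* if they have the same span, so that each is linearly recoverable from the other.

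In [1], the relative information loss rate is defined for static, i.e., memoryless, systems. It is extended to a decimator by the convention that input and output may be exchanged for equivalent processes. We spell this out in

**Definition 1 (Relative Information Loss Rate).** Let $\mathbf X$ be Gaussian. A *static model* of the system in Fig. 1 consists of a block length $L\ge1$, a vector process $\mathbf Z$, and a matrix $A$, such that

- $\mathbf Z$ is jointly stationary with, and equivalent to, $\mathbf X^{(LM)}$;
- $A$ has at most $L$ rows, and the process $W_n=AZ_n$ is equivalent to $\mathbf Y^{(L)}$.

The relative information loss rate in this model is

$$\bar l(\mathbf X^{(M)}\to\mathbf Y)=\lim_{n\to\infty}\frac{d(Z_1^n|W_1^n)}{d(Z_1^n)}. \tag{2}$$

The construction in [1, App. A] is such a model: $\mathbf Z$ collects $LM$ sub-band processes, and $\mathbf W$ collects $L$ sums of them. The limit on the number of rows is not stated in [1], but it holds in that construction and cannot be omitted (Section VI). Since (2) can depend on the model, we shall bound it in all models at once.

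Two facts about random vectors are needed. The first is the rank formula of [8]. The second is a conditional variant of the argument behind the Shannon lower bound in rate-distortion theory, and is used only in Section IV.

**Lemma 1.** If $Z$ is a Gaussian vector and $W=AZ$, then
$$d(Z|W)=\dim\operatorname{sp}(Z)-\dim\operatorname{sp}(W).$$

*Proof:* See Appendix D-A.

**Lemma 2.** Let $\xi$ be a random vector in $\mathbb R^\nu$ with finite $h(\xi)$ and $\mathbb E\|\xi\|^2\le\nu P$. If $A$ has $k<\nu$ rows, then
$$\mathbb H([\xi]_m|A\xi)\ge(\nu-k)\ln m+h(\xi)-\frac\nu2\ln\big(2\pi e(1+P)\big).$$

*Proof:* See Appendix D-B.

Sections IV and V also use the lower semicontinuity of mutual information: if pairs of random vectors $(U_i,V_i)$ converge in distribution to $(U,V)$, then [11]

$$I(U;V)\le\liminf_i I(U_i;V_i). \tag{3}$$

Section V uses the Kolmogorov–Szegő formula [10, Sec. 12.5]: a scalar stationary Gaussian process with power spectral density (PSD) $\Phi_Z$ satisfies

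$$\bar h(\mathbf Z)=\frac1{4\pi}\int_{-\pi}^{\pi}\ln\big(2\pi e\,\Phi_Z(\theta)\big)\,d\theta. \tag{4}$$

## III. Relative Information Loss: Gaussian Input

The effort in [1] goes into making the decimator static. This can be done simply by appending the output to the input:

$$Z_n=\big(X^{(M)}_n,\,Y_n\big),\qquad W_n=Y_n,\qquad L=1. \tag{5}$$

Every $Y_n$ lies in $\operatorname{sp}(\mathbf X)$, so $\mathbf Z$ is equivalent to $\mathbf X^{(M)}$, and the system has become a coordinate projection. The vector $Z_1^n$ spans at least $nM$ dimensions, because it contains $X_1^{nM}$, which has a density. The vector $W_1^n$ spans at most $n$. Hence, by Lemma 1,

$$\frac{d(Z_1^n|W_1^n)}{d(Z_1^n)}=1-\frac{\dim\operatorname{sp}(W_1^n)}{\dim\operatorname{sp}(Z_1^n)}\ge1-\frac{n}{nM}. \tag{6}$$

Under the convention of [1], this is already the desired bound. Bessel's inequality extends it to every other static model:

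**Theorem 1.** Let $\mathbf X$ be Gaussian and satisfy Assumption 1, and let $H$ be any filter. Then the system in Fig. 1 has a static model. In every static model the limit (2) exists, and
$$\bar l(\mathbf X^{(M)}\to\mathbf Y)\ge\frac{M-1}{M}.$$

*Proof:* See Appendix A.

This contains [1, Thm. 1] and removes its restriction on the pass-bands. The filter decides which linear combinations of the input are observed, but it cannot increase their number.

## IV. Relative Information Loss: Non-Gaussian Input

Relative information loss was introduced in [6] as the fraction of the entropy of a finely quantized input that remains once the output is known. This fraction can also be bounded directly, without static models or any convention on equivalence, even if the entire output process is revealed. Put

$$b=\mathbb H(\lfloor X_1\rfloor),\qquad c=\tfrac12\ln\big(2\pi e(1+\mathbb EX_1^2)\big)-\bar h(\mathbf X)>0.$$

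**Theorem 2.** Let $\mathbf X$ satisfy Assumption 1, and let $H$ be any filter. For all $n,m\ge1$,

$$\mathbb H([X_1^{nM}]_m\,|\,\mathbf Y)\ge n(M-1)\ln m-nMc. \tag{7}$$

Consequently, whenever $\ln m>2c$,

$$\frac{\mathbb H([X_1^{nM}]_m\,|\,\mathbf Y)}{\mathbb H([X_1^{nM}]_m)}\ge\frac{M-1}{M}-\frac{b+c}{\ln m}. \tag{8}$$

*Proof:* See Appendix B.

The error term depends neither on $n$ nor on $H$. The lower limit of the fraction is therefore at least $(M-1)/M$ whether $m$ tends to infinity first, as in [1], or $n$ does, as in [8]. Conditioning on $Y_1^n$ in place of $\mathbf Y$ can only increase the fraction.

## V. Relevant Information Loss: Gaussian Signal Model

Suppose now that only the information about a signal $\mathbf S$ matters. With $\bar I(\mathbf U;\mathbf V)=\lim_n I(U_1^n;V_1^n)/n$, the *relevant information loss rate* of [1] is

$$\bar I(\mathbf S^{(M)};\mathbf X^{(M)})-\bar I(\mathbf S^{(M)};\mathbf Y). \tag{9}$$

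The frequencies that alias onto $\theta$ are $\theta_k=(\theta-2\pi k)/M$, for $k=0,\dots,M-1$.

**Definition 2 (Energy Compaction Filter).** Let $\rho\ge0$ be even and $2\pi$-periodic. An energy compaction filter for $\rho$ has, for almost every $\theta$, response one at a single $\theta_k$ maximizing $\rho(\theta_k)$, and response zero at the others. Ties are broken measurably and symmetrically in $\pm\theta$, so that the filter is real.

**Theorem 3** (cf. [1, Thm. 2])**.** Let $\mathbf S$ and $\mathbf X$ be jointly stationary and jointly Gaussian, each satisfying Assumption 1. Suppose they have PSDs $\Phi_S,\Phi_X$ and cross PSD $\Phi_{SX}$ with

$$\int_{-\pi}^{\pi}\ln\big(\Phi_S\Phi_X-|\Phi_{SX}|^2\big)\,d\theta>-\infty. \tag{10}$$

Put $\rho=|\Phi_{SX}|^2/(\Phi_S\Phi_X-|\Phi_{SX}|^2)$ and $\rho^*(\theta)=\max_k\rho(\theta_k)$. Then every filter satisfies

$$\bar I(\mathbf S^{(M)};\mathbf Y)\le R:=\frac1{4\pi}\int_{-\pi}^{\pi}\ln(1+\rho^*)\,d\theta.$$

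An energy compaction filter for $\rho$ attains equality and thus minimizes (9).

*Proof:* See Appendix C.

Regressing $\mathbf X$ on $\mathbf S$ splits the input into signal and independent noise, with signal-to-noise ratio $\rho$. This replaces Pinsker's multivariate formula [12] and the determinant and matrix inverse computed in [1]. The remaining step, that a weighted average of signal-to-noise ratios is at most the largest one, is taken from [1] and [4].

## VI. Examples

Let $\mathbf X$ be white Gaussian noise. For $H\equiv1$, the model $\mathbf Z=\mathbf X^{(M)}$ gives exactly $(M-1)/M$, so Theorem 1 is tight.

Next let $H$ be the ideal low-pass filter with cut-off $\pi/M$. The ideal $M$-band filter bank produces $M$ independent white processes, one of which is $\mathbf Y$. This model again gives $(M-1)/M$.

The model (5) gives a different value. A linear relation between $X_1^{nM}$ and $Y_1^n$ reads $p(\theta)+H(\theta)q(M\theta)=0$ almost everywhere, for trigonometric polynomials $p$ and $q$. The stop-band forces $p\equiv0$, and the pass-band then forces $q\equiv0$. The two dimensions in (6) are thus $n$ and $n(M+1)$, and the rate is $M/(M+1)$. This is why Theorem 1 is stated for every model.

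Finally, take $H\equiv1$ and let $\mathbf Y'$ be $\mathbf Y$ passed through an ideal half-band filter. Appending $\mathbf Y'$ to both input and output yields equivalent processes. By the same polynomial argument, the dimensions become $n(M+1)$ and $2n$, and the ratio in (2) drops to $(M-1)/(M+1)$. Redundant descriptions of the output must therefore be excluded, as they are in Definition 1.

## VII. Discussion and Outlook

Two conclusions can be drawn. First, the bound of Geiger and Kubin needs no frequency-domain structure. It holds because a Gaussian input with finite differential entropy rate supplies $M$ new dimensions per output sample, while the output supplies at most one. Second, the bound does not depend on the convention used to define the loss rate in [1]: Theorem 2 recovers it from the quantized input itself.

We have proved lower bounds on the relative loss only. Its exact high-resolution value for a given filter and a non-Gaussian input is not determined here. Nor have we addressed the extension of the Gaussian upper bound on relevant loss [1, Thm. 3] to general filters.

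## Appendix A: Proof of Theorem 1

A static model is given by (5). Consider any static model, and put

$$r_n=\dim\operatorname{sp}(Z_1^n),\qquad s_n=\dim\operatorname{sp}(W_1^n)\le nL.$$

By Lemma 1, the ratio in (2) equals $1-s_n/r_n$. Both sequences are subadditive by stationarity, so $r_n/n\to r$ and $s_n/n\to s\le L$. It suffices to show that $r\ge K:=LM$, for then (2) equals $1-s/r\ge1-1/M$. For the model (5), this was seen in Section III.

In general, let $U_i$ be the error of predicting $X_i$ from its entire past, divided by its standard deviation $\sigma$. Here $\sigma>0$, since $\frac12\ln(2\pi e\sigma^2)=\bar h(\mathbf X)$ by the chain rule. The $U_i$ are orthonormal and lie in $\operatorname{sp}(\mathbf X)=\operatorname{sp}(\mathbf Z)$.

Given $\varepsilon>0$, choose $j$ such that the projections of $U_1,\dots,U_K$ onto $\operatorname{sp}(Z_{1-j}^{1+j})$ all have squared norm at least $1-\varepsilon$. By joint stationarity, the same holds for the projections of $U_1,\dots,U_{nK}$ onto $\operatorname{sp}(Z_{1-j}^{n+j})$. If $\{G_a\}$ is an orthonormal basis of the latter space, Bessel's inequality gives

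$$nK(1-\varepsilon)\le\sum_a\sum_{i=1}^{nK}\big(\mathbb E\,G_aU_i\big)^2\le\sum_a1=r_{n+2j}.$$

Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

This double count is borrowed from proofs of density theorems in sampling theory; cf. Ramanathan and Steger [9].

## Appendix B: Proof of Theorem 2

Fix $n$, $m$, and $j\ge0$, and let $Q=[X_1^{nM}]_m$. We show that

$$\eta:=\mathbb H(Q\,|\,Y_{1-j}^{n+j})\ge n(M-1)\ln m-nMc. \tag{11}$$

Suppose first that $H$ has a finite impulse response. Then there is a $K$ such that, for every $t\ge1$, the vector $Y_{1-j}^{tn+j}$ is a linear function of $\xi=X_{1-K}^{tnM+K}$. Put $\nu=tnM+2K$ and $k=tn+2j$, so that $k<\nu$ for large $t$. Then

$$(\nu-k)\ln m-\nu c\ \overset{(a)}{\le}\ \mathbb H([\xi]_m\,|\,Y_{1-j}^{tn+j})\ \overset{(b)}{\le}\ t\eta+2K\,\mathbb H([X_1]_m).$$

Here $(a)$ is Lemma 2 together with $h(\xi)\ge\nu\bar h(\mathbf X)$. For $(b)$, split $\xi$ into $t$ blocks of length $nM$ and $2K$ boundary samples. Condition each block only on its own $n+2j$ outputs, and use stationarity. Dividing by $t$ and letting $t\to\infty$ yields (11).

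For a general filter, $Y_{1-j}^{n+j}$ is a mean-square limit of outputs of filters with finite impulse responses. Since $\mathbb H(Q)$ is finite and does not depend on the filter, (11) is an upper bound on $I(Q;Y_{1-j}^{n+j})$. By (3), it survives the limit.

Letting $j\to\infty$ gives (7), by martingale convergence. If $\ln m>2c$, the right side of (7) is positive, and (1) gives $\mathbb H(Q)\le nM(\ln m+b)$. The fraction in (8) is therefore at least

$$\frac{\frac{M-1}{M}\ln m-c}{\ln m+b}\ge\frac{M-1}{M}-\frac{b+c}{\ln m}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Let $N_n=X_n-\mathbb E[X_n|\mathbf S]$ be the error of the non-causal Wiener filter. This stationary Gaussian process is independent of $\mathbf S$ and has PSD

$$\Phi_N=\Phi_X-\frac{|\Phi_{SX}|^2}{\Phi_S}=\frac{\Phi_X}{1+\rho}.$$

By (4), $\ln\Phi_S$ and $\ln\Phi_X$ are integrable. By (10) and $\Phi_N\le\Phi_X$, so is $\ln\Phi_N$. Hence $\ln(1+\rho)$ is integrable and $R<\infty$.

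Let $\mathbf V$ be the response of the decimator to $\mathbf N$, which exists because $\Phi_N\le\Phi_X$. It is independent of $\mathbf S$, and $\mathbf Y-\mathbf V$ is a function of $\mathbf S$. With $w_k=|H(\theta_k)|^2\Phi_N(\theta_k)/M$, the aliasing formula gives

$$\Phi_V=\sum_kw_k,\qquad \Phi_Y=\sum_k\big(1+\rho(\theta_k)\big)w_k\le(1+\rho^*)\Phi_V. \tag{12}$$

The sequence $a_n(\mathbf Y)=h(S_1^{nM}|Y_1^n)$ is subadditive. Thus the information rate exists, and

$$\bar I(\mathbf S^{(M)};\mathbf Y)=M\bar h(\mathbf S)-\inf_n\frac{a_n(\mathbf Y)}n. \tag{13}$$

*Upper bound.* Since $\Phi_Y$ may vanish on a band, add independent white Gaussian noise of variance $\varepsilon$ to $\mathbf Y$, and call the result $\mathbf Y'$. We have $I(S_1^{nM};{Y'}_1^n)\le h({Y'}_1^n)-h({Y'}_1^n|\mathbf S)$. So (4) and (12) give

$$\bar I(\mathbf S^{(M)};\mathbf Y')\le\frac1{4\pi}\int_{-\pi}^{\pi}\ln\frac{\Phi_Y+\varepsilon}{\Phi_V+\varepsilon}\,d\theta\le R.$$

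By (13), which also applies to $\mathbf Y'$, we get $a_n(\mathbf Y')\ge n(M\bar h(\mathbf S)-R)$ for every $n$. Letting $\varepsilon\to0$ and using (3), the same holds for $a_n(\mathbf Y)$. Now (13) gives $\bar I(\mathbf S^{(M)};\mathbf Y)\le R$.

*Equality.* For an energy compaction filter, (12) is an equality, and $|\ln\Phi_V|\le\ln M+\sum_k|\ln\Phi_N(\theta_k)|$ is integrable. Hence $\bar h(\mathbf Y)-\bar h(\mathbf V)=R$, with both rates finite. Put

$$\gamma_j=h\big(Y_0\,\big|\,Y_{-j}^{-1},(S^{(M)})_{-j}^{j}\big).$$

For $n>2j$, the chain rule and stationarity give $h(Y_1^n|S_1^{nM})\le(n-2j)\gamma_j+2j\,h(Y_0)$. Therefore $\bar I(\mathbf S^{(M)};\mathbf Y)\ge\bar h(\mathbf Y)-\gamma_j$. As $j\to\infty$, the conditional variance that determines $\gamma_j$ decreases to

$$\operatorname{Var}(Y_0\,|\,Y_{-\infty}^{-1},\mathbf S)=\operatorname{Var}(V_0\,|\,V_{-\infty}^{-1}).$$

So $\gamma_j\to\bar h(\mathbf V)$, and the rate is at least $R$.

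Finally, the first term of (9) equals $M\bar I(\mathbf S;\mathbf X)$ and does not depend on $H$. It is finite by the upper bound, whose proof also applies to $M=1$ and $H\equiv1$. ∎

## Appendix D: Auxiliary Results

### A. Proof of Lemma 1

Choose an orthonormal basis $G=(G_1,\dots,G_r)$ of $\operatorname{sp}(Z)$ whose first $s$ elements span $\operatorname{sp}(W)$. The $G_i$ are independent standard Gaussians. Since $Z$ and $G$ are linear functions of each other, each value of $[Z]_m$ is compatible with a number of values of $[G]_m$ that is bounded in $m$, and conversely. Hence

$$\mathbb H([Z]_m|W)=\mathbb H([G]_m|G_1^s)+O(1)=\sum_{i=s+1}^r\mathbb H([G_i]_m)+O(1).$$

Each summand is $\ln m+O(1)$, by (1) and because every quantization cell has probability at most $1/m$. ∎

### B. Proof of Lemma 2

Choose an orthogonal matrix with row blocks $B$ and $C$, where $B$ has $k$ rows and its row space contains that of $A$. Put

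$$Q=[\xi]_m,\qquad U=B\xi,\qquad V=C\xi,\qquad D=m(V-CQ).$$

Then $\mathbb E\|U\|^2\le\nu P$ and $\|D\|^2\le m^2\|\xi-Q\|^2\le\nu$. The Gaussian maximum-entropy bound yields

$$\begin{aligned}
\frac\nu2\ln\big(2\pi e(1+P)\big)&\ge h(U,D)\ge h(U)+h(D|U,Q)\\
&=h(U)+h(V|U,Q)+(\nu-k)\ln m\\
&=h(\xi)-I(V;Q|U)+(\nu-k)\ln m.
\end{aligned}$$

All terms are finite, because $h(\xi)$, $\mathbb H(Q)$, and the second moments are. Since $Q$ is a function of $(U,V)$, and $A\xi$ is a function of $U$, we have $I(V;Q|U)=\mathbb H(Q|U)\le\mathbb H(Q|A\xi)$. ∎
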